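\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{enumitem}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\allowdisplaybreaks

\title{\bf One Random Sensing Matrix Is Enough for Distributed SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study distributed stochastic optimization in $\R^d$ when stateless devices upload their gradients through one random sensing matrix, drawn once and used in all $T$ iterations. The gradients then depend on the matrix, so the usual randomized recovery guarantees do not apply. Known defenses against such dependence use a number of rows that grows as $\sqrt T$. We show that $\log^2T$ suffices. For every smooth, possibly nonconvex objective whose gradients have a constant fraction of their norm on $K$ coordinates, $O(K\log(ed/K)\log^2T)$ rows give the convergence rate of uncompressed SGD, even with dense gradient noise and channel noise. The server achieves this by adding a small correction to each step, which confines all iterates to a small set fixed in advance. The result extends to low-rank gradients and to arbitrary finite dictionaries. For exact gradients and unlimited iterations, we determine the minimum number of rows to within one. We also show that a matrix required to serve all objectives at once needs $\Omega(d)$ rows.
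\end{abstract}

\section{Introduction}

When many devices train a large model through a central server, uploading gradients can cost more than computing them. Gradients are often concentrated on a few coordinates, and sparsification methods exploit this~\cite{stich}. \emph{Linear} compression is especially convenient. If each device multiplies its gradient by a common matrix $\Phi\in\R^{Q\times d}$, then the messages can be added in transit, the devices keep no state, and only the aggregated gradient needs to have any structure.

There are two classical ways to choose $\Phi$. In the \emph{for-each} scheme, $\Phi$ is random and succeeds with high probability on a signal fixed beforehand. Such a matrix finds large coordinates even when the rest of the signal is dense. Count sketch is of this kind, and was brought to distributed SGD in~\cite{ivkin,fetchsgd}. Once the matrix is reused, however, the next gradient depends on it through the iterate, and the guarantee is lost.

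Tang, Ramanathan, Zhang and Li~\cite{tang} pointed out this difficulty and turned to the \emph{for-all} scheme, in which one matrix handles every signal. Their convergence theorem requires a vector containing the accumulated compression error to have a small $\ell_1/\ell_2$ ratio at every iteration. They report that this condition is hard to verify and appears to fail in their experiments, and they suggest looking for guarantees in terms of the gradients themselves.

One may instead try to protect a for-each matrix against adaptively chosen signals. Differential privacy does so~\cite{hassidim}, and it finds $K$ heavy coordinates in each of $T$ signals with about $K\sqrt T$ rows~\cite{robustcs}. For arbitrary adaptive signals, a polynomial dependence on $T$ is unavoidable. Hardt and Woodruff~\cite{hw} break $\ell_2/\ell_2$ sparse recovery from any matrix with $o(d)$ rows using polynomially many queries. Cohen and Stemmer~\cite{cs26} break every norm estimator with $O(Q^2\log Q)$ queries when $d>40Q$. These results suggest that a long optimization run must either change its matrix or give up the for-each guarantee.

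\vspace{8pt}
\noindent\textbf{Our Contributions.} We show that it need do neither.
\begin{enumerate}[leftmargin=15pt,itemsep=2pt,topsep=2pt]
\item We give an efficient server that uses one random matrix with $O(K\log(ed/K)\log^2T)$ rows. It converges at the rate of uncompressed SGD whenever the $K$ largest entries of the true aggregated gradient carry a constant fraction of its norm. Local gradients and noise may be dense, and no condition is placed on the server's memory. Thus $Q$ rows last for $\exp\big(\Omega(\sqrt{Q/(K\log d)})\big)$ iterations, where the bound of~\cite{robustcs} gives about $(Q/K)^2$. This follows from an inequality that holds for every smooth objective and every finite dictionary (Theorem~\ref{thm:main}).
\item Suppose that the fraction is $\tau$, gradients are exact, and iterations are unlimited. Then $\lfloor K/\tau^2\rfloor+1$ random rows suffice and $\lfloor K/\tau^2\rfloor-1$ do not (Theorem~\ref{thm:threshold}).
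\item A for-all matrix needs $(1-\tau^2)d$ rows for the same task. With noisy gradients, its total upload is linear in $d$ even if the true gradient has one nonzero entry (Theorem~\ref{thm:forall}).
\end{enumerate}

The reason for the gain is that an objective function, unlike an adversary, has no memory: it sees only the current iterate. Descent tolerates a small relative error in each step, and we spend this tolerance on erasing the history from the iterate. Lemma~\ref{lem:thin} shows that any sequence of steps can be perturbed online so that every partial sum is a combination of only $O(\log^2T)$ of them.

Several ingredients come from earlier work. Short descriptions are a standard protection against adaptivity~\cite{dwork}, and adversaries with limited information or memory are studied in~\cite{gilbert,zrnic,bos}. There the limit is a hypothesis, whereas here the algorithm enforces it. Our thinning step is merge-and-reduce with greedy halving~\cite{cm,kl}, and sparsified iterates were used to save communication in convex learning over $\ell_1$ balls in~\cite{acharya}. The descent argument combines matching pursuit~\cite{locatello} with the analysis of normalized momentum in~\cite{cutkosky}. What we add is to feed the errors of merge-and-reduce back into the trajectory, at all time scales and at a bounded total rate, so that the optimizer absorbs them.

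\vspace{8pt}
\noindent\textbf{Notations:} We write $\|v\|_p$ for the $\ell_p$ norm and $\|v\|_0$ for the number of nonzero entries. The vector $v^{[K]}$ is obtained from $v$ by zeroing all but $K$ entries of largest magnitude. Constants in $O(\cdot)$ are absolute unless stated otherwise.

\section{Problem Setup}

A server and $n$ devices wish to find a stationary point of
\[
f(x)=\frac1n\sum\nolimits_{i=1}^n f_i(x),\qquad x\in\R^d .
\]
Device $i$ has a stochastic gradient oracle $\mathsf g_i(x)$, and we put $\mathsf g(x)=\frac1n\sum_i\mathsf g_i(x)$. Each call uses fresh randomness. The law of $\mathsf g(x)$ may depend on $x$ in an arbitrary way.

The objective and the oracles are fixed first. A matrix $\Phi\in\R^{Q\times d}$ is then drawn, given to all parties, and never changed. In round $t$ the server announces a point $x(t)$, each device uploads $\Phi\mathsf g_i(x(t))$, and the server receives
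\[
\tilde y(t)=\Phi g(t)+w(t),\qquad g(t)=\mathsf g(x(t)),
\]
where $w(t)$ is channel noise. The server learns nothing else about $f$. This is the communication model of~\cite{tang}. We want to make $Q$ small without increasing the number of rounds.

\section{Algorithm}

The method is stated in Algorithm~\ref{alg:main}. It has two components, both at the server.
\begin{enumerate}[leftmargin=15pt,itemsep=2pt,topsep=2pt]
\item Greedy decoding. The server keeps a moving average $z(t)$ of the measurements. From a finite dictionary it selects a direction $a(t)$ that is well correlated with $\Phi^\top z(t)$.
\item Thinning. The server adds to $a(t)$ a correction $c(t)$ of norm at most $\delta$. The corrections gradually replace long runs of earlier directions by short summaries.
\end{enumerate}

\begin{algorithm}[ht]
\DontPrintSemicolon
\textbf{Input}: dictionary $\D$ with selector $q$, tolerance $\delta$, step size $\eta$, momentum parameter $\alpha$, horizon $T$, initial point $x_0$\;
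Draw $\Phi$ and send it to the devices; set $x(1)=x_0$ and $z(0)=0$\;
\For{$t=1,\ldots,T$}{
Announce $x(t)$ and receive $\tilde y(t)=\Phi g(t)+w(t)$\;
$z(t)=(1-\alpha)z(t-1)+\alpha\tilde y(t)$\;
$a(t)=q(\Phi^\top z(t))$\;
Pass $a(t)$ to Algorithm~\ref{alg:thin} and obtain $c(t)$\;
$x(t+1)=x(t)-\eta\,(a(t)+c(t))$\;
}
\caption{SGD with One Sensing Matrix}
\label{alg:main}
\end{algorithm}

\subsection{Preliminaries on Dictionaries}\label{sec:dict}

\begin{definition}
A \emph{dictionary} is a finite subset $\D$ of the Euclidean unit ball with $\D=-\D$ and $|\D|\ge2$. Its elements are \emph{atoms}. It defines the seminorm $\|v\|_\D=\max_{a\in\D}\langle a,v\rangle\le\|v\|_2$. A \emph{selector} is a map $q:\R^d\to\D$ with $\langle q(v),v\rangle\ge\frac12\|v\|_\D$ for all $v$.
\end{definition}

\noindent\textbf{Sparse atoms.} Our main example is
\[
\D_K=\big\{a:\ \|a\|_0\le K,\ \|a\|_2\le1,\ 2\sqrt K\,a\in\mathbb Z^d\big\}.
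\]
Set $q(0)=0$. For $v\neq0$, obtain $q(v)$ by rounding the entries of $v^{[K]}/\|v^{[K]}\|_2$ toward zero to multiples of $1/(2\sqrt K)$. The rounding error lies on the support of $v^{[K]}$ and has norm at most $1/2$. Hence
\begin{equation}\label{eq:topk}
\tfrac12\|v^{[K]}\|_2\le\langle q(v),v\rangle\le\|v\|_{\D_K}\le\|v^{[K]}\|_2 ,
\end{equation}
and $q$ is a selector. The integer vector $2\sqrt K a$ has $\ell_1$ norm at most $2K$. Counting supports, signs and magnitudes gives
\begin{equation}\label{eq:count}
|\D_K|\le\binom dK2^K\binom{3K}K\le(16ed/K)^K .
\end{equation}

\vspace{4pt}
\noindent\textbf{Low-rank atoms.} If $x$ is a $d_1\times d_2$ matrix, one can take the normalized rank-$r$ truncated SVD of $v$, round its factors to $O(\log d)$ bits per entry, and normalize again. The possible outputs and their negatives form a dictionary with $\log|\D|=O(r(d_1+d_2)\log d)$. Inequality~\eqref{eq:topk} then holds with the best rank-$r$ approximation in place of $v^{[K]}$.

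\vspace{8pt}
\noindent\textbf{Metric of sparsity.} For $\tau\in(0,1]$, call $v$ \emph{$(K,\tau)$-heavy} if
\[
\|v^{[K]}\|_2\ge\tau\|v\|_2 .
\]
This is the condition imposed on gradients in~\cite{grace}. It is much weaker than a bound on the quantity $\operatorname{sp}(v)=\|v\|_1^2/(d\|v\|_2^2)$ used in~\cite{tang}. By the standard inequality $\|v-v^{[K]}\|_2\le\|v\|_1/(2\sqrt K)$, a vector with $\operatorname{sp}(v)\le K/d$ is $(K,\sqrt3/2)$-heavy. In the other direction, $e_1+d^{-1/2}(1,\ldots,1)$ is $(1,1/2)$-heavy, although its value of $\operatorname{sp}$ tends to $1/2$.

\subsection{Details of Algorithm Design}\label{sec:design}

\noindent\textbf{Generation of $\Phi$.} We need only a for-each property, in the moment form of~\cite{kn}.

\begin{definition}
A random matrix $\Phi$ has the \emph{$(\delta,p)$-moment property} if
$\big(\E\,\big|\|\Phi u\|_2^2-1\big|^p\big)^{1/p}\le\delta/e$ for each fixed unit vector $u$.
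\end{definition}

By a \emph{Gaussian matrix} we mean one with independent $\mathcal N(0,1/Q)$ entries. The moments of the $\chi^2$ law bound the left side by $O(\sqrt{p/Q}+p/Q)$, so $Q=O(p/\delta^2)$ rows suffice.

The subsampled Walsh--Hadamard matrices of~\cite{tang} also qualify once their columns are multiplied by independent random signs. Indeed, suppose a matrix satisfies the restricted isometry property of order $\lceil40\log(4/\gamma)\rceil$ and level $\delta/24$. After the sign change, it preserves a given squared norm to relative error $\delta/6$ with probability at least $1-\gamma$~\cite[Theorem 3.1]{kw}. Its squared operator norm is at most $d$, so $\gamma=(\delta/(6d))^p$ gives the moment property. By~\cite{hr}, this costs only extra logarithmic factors in $Q$, and products with $\Phi$ and $\Phi^\top$ then take $O(d\log d)$ time.

\vspace{8pt}
\noindent\textbf{Thinning.} Without corrections, $x(t)$ is built from $t-1$ atoms and can encode the whole history. Replacing them by a sample of $k$ atoms can move $x(t)$ by about $\eta t/\sqrt k$, which is far more than one step unless $k$ is polynomial in $T$. We therefore spread each replacement over as many rounds as it summarizes.

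For $T\ge2$, put
\[
J=\lceil\log_2T\rceil,\qquad k=\lceil J/\delta^2\rceil,\qquad N_j=2^jk .
\]
The $i$th block of $N_j$ consecutive rounds is summarized by a list $R_{j,i}$ of $k$ atoms, each with weight $2^j$. At level $0$ the list holds the atoms selected in that block. At level $j\ge1$ we pair up the entries of the two lists below and keep one atom from each pair. The resulting change in the weighted sum is applied in $N_j$ equal installments. Each merge is delayed by one block, so that merges falling in the same round can be performed from the top level down.

\begin{algorithm}[ht]
\DontPrintSemicolon
\textbf{State}: lists $R_{j,i}$; registers $c_1,\ldots,c_{J-1}\in\R^d$, initially zero\;
Append $a(t)$ to $R_{0,\lceil t/k\rceil}$\;
\For{$j=J-1,J-2,\ldots,1$}{
\If{$t=(i+1)N_j+1$ for an integer $i\ge1$}{
$c_j\leftarrow0$\;
\For{$r=1,\ldots,k$}{
Let $u,u'$ be the $r$th entries of $R_{j-1,2i-1}$ and $R_{j-1,2i}$, ordered so that $\langle u-u',\,c_j+\cdots+c_{J-1}\rangle\le0$\;
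Append $u$ to $R_{j,i}$, and set $c_j\leftarrow c_j+(u-u')/(2k)$\;
}
}
}
\Return $c(t)=c_1+\cdots+c_{J-1}$\;
\caption{Thinning in Round $t$}
\label{alg:thin}
\end{algorithm}

\begin{lemma}\label{lem:thin}
There are real numbers $\lambda_{t,r}$, depending only on $t,r,k,J$, such that the following holds for every sequence $a(1),\ldots,a(T)\in\D$ and every $t\le T$:
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item $\|c(t)\|_2\le\delta$;
\item $\sum_{s=1}^t(a(s)+c(s))=\sum_{r=1}^{6kJ}\lambda_{t,r}u_r$ for some $u_1,\ldots,u_{6kJ}\in\D$.
\end{enumerate}
Consequently, the iterates $x(1),\ldots,x(T)$ of Algorithm~\ref{alg:main} always lie in a set $\X$ that does not depend on $\Phi$ and satisfies $|\X|\le T|\D|^{6kJ}$.
\end{lemma}

The proof is in Appendix~\ref{app:aux}. Level $j$ processes $k$ pairs every $2^jk$ rounds, so thinning takes $O(d\log T)$ amortized operations per round. By part (ii), the server can also announce $x(t)$ with $O(\delta^{-2}\log|\D|\log^2T)$ bits to a device that has never seen an iterate other than $x_0$.

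\subsection{Theoretical Analysis}

We use the following assumptions, none of which concerns sparsity.

\begin{assumption}\label{as:smooth}
The gradient of $f$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$, where $L,\Delta>0$.
\end{assumption}

\begin{assumption}\label{as:var}
For every $x$, we have $\E\,\mathsf g(x)=\nabla f(x)$ and $\E\|\mathsf g(x)-\nabla f(x)\|_2^2\le G^2$.
\end{assumption}

\begin{assumption}\label{as:channel}
Conditionally on $\Phi$, the earlier rounds and $g(t)$, the noise $w(t)$ has mean zero and satisfies $\E\|w(t)\|_2^2\le\sigma^2$.
\end{assumption}

The mean-zero condition cannot be dropped, because a constant noise $-\Phi b$ makes $f+\langle b,\cdot\rangle$ look exactly like $f$. Put $\nu^2=G^2+\sigma^2$ and
\[
r_T=8\Big(\frac{L\Delta}T\Big)^{1/2}+19\Big(\frac{L\Delta\nu^2}T\Big)^{1/4}.
\]
For $\sigma=0$, this is the rate of uncompressed SGD up to a constant. That rate is optimal under Assumptions~\ref{as:smooth} and~\ref{as:var}~\cite{arjevani}.

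\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:smooth}--\ref{as:channel} hold. Let $\D$ be any dictionary, $T\ge2$, and $\delta,\beta\in(0,1)$. Let $\Phi$ have the $(\delta,p)$-moment property with
\begin{equation}\label{eq:p}
p=\big\lceil(6kJ+1)\log|\D|+\log(3T/\beta)\big\rceil .
\end{equation}
For example, $\Phi$ may be a Gaussian matrix with
\[
Q=O\big(\delta^{-4}\log|\D|\,\log^2T+\delta^{-2}\log(1/\beta)\big)
\]
rows. Run Algorithm~\ref{alg:main} with $\alpha=\min\{1,\sqrt{L\Delta/(\nu^2T)}\}$ (so $\alpha=1$ if $\nu=0$) and $\eta=\sqrt{\alpha\Delta/(LT)}$. Then, with probability at least $1-\beta$ over $\Phi$,
\begin{equation}\label{eq:main}
\frac1T\sum_{t=1}^T\E\big[\|\nabla f(x(t))\|_\D\,\big|\,\Phi\big]
\le\frac{5\delta}T\sum_{t=1}^T\E\big[\|\nabla f(x(t))\|_2\,\big|\,\Phi\big]+r_T .
\end{equation}
\end{theorem}

When the gradients are heavy, the first term on the right is absorbed by the left side.

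\begin{corollary}\label{cor:heavy}
In Theorem~\ref{thm:main}, take $\D=\D_K$ and $\delta=\tau/20$, so that
\[
Q=O\big(\tau^{-4}K\log(ed/K)\log^2T+\tau^{-2}\log(1/\beta)\big)
\]
Gaussian rows suffice. Suppose that $\|\nabla f(x)^{[K]}\|_2\ge\tau\|\nabla f(x)\|_2-\epsilon_0$ at every iterate, for some $\epsilon_0\ge0$. Then, with probability at least $1-\beta$ over $\Phi$,
\[
\frac1T\sum_{t=1}^T\E\big[\|\nabla f(x(t))\|_2\,\big|\,\Phi\big]\le\frac{4r_T+2\epsilon_0}{\tau}.
\]
\end{corollary}

Both statements are proved in Appendix~\ref{app:main}. In the terms of~\cite{tang}, the condition $\operatorname{sp}(\nabla f(x(t)))\le K/d$ on the true gradient alone gives the rate $5r_T$.

\begin{remark}
For a single fixed gradient, the standard union bound uses $O(\delta^{-2}\log|\D|)$ rows to estimate all its correlations with $\D$ to relative accuracy $\delta$. Theorem~\ref{thm:main} covers a whole run at the price of a further factor $\delta^{-2}\log^2T$. The number of rows does not depend on $L$, $\Delta$, the noise levels, or the differences among the $f_i$.
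\end{remark}

\begin{remark}
With sparse atoms, $x(t)-x_0$ has $O(K\delta^{-2}\log^2T)$ nonzero entries. This is no restriction for objectives whose gradients are heavy everywhere (see Lemma~\ref{lem:sparse}). On other objectives the method may stall at points with dense gradients. Inequality~\eqref{eq:main} says that, on average, this is the only way it can stall.
\end{remark}

\section{Limits on the Number of Rows}

We now allow an arbitrary server. It knows $\Phi$, may use randomness and unlimited computation, chooses its query points adaptively, and reports a point $\hat x(t)$ after each round. It \emph{solves} $f$ if $\nabla f(\hat x(t))\to0$ when gradients are exact and the channel is noiseless. Let $\F_{K,\tau}$ be the class of functions that attain their minimum and whose gradient is $1$-Lipschitz and $(K,\tau)$-heavy at every point.

\begin{theorem}\label{thm:threshold}
Let $m=\lfloor K/\tau^2\rfloor\le d$.
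\begin{enumerate}[label=(\alph*),itemsep=2pt,topsep=2pt]
\item If $\Phi$ is Gaussian and $Q\ge m+1$, there is a server that solves each $f\in\F_{K,\tau}$ with probability one.
\item There is a distribution over convex quadratics in $\F_{K,\tau}$ with the following property. For $Q\le m-1$, any random $\Phi$ independent of $f$, and any server, $f$ is solved with probability zero, and
$\E\|\nabla f(\hat x(t))\|_2^2\ge(1-Q/m)\,\E\|\nabla f(0)\|_2^2$ for all $t$.
\end{enumerate}
\end{theorem}

The server in part (a) performs an exhaustive search. Part (b) shows that no number of rounds compensates for $Q\le m/2$. For constant $\tau$, the number of rows in Corollary~\ref{cor:heavy} is therefore optimal up to logarithmic factors.

It is essential that $\Phi$ be drawn independently of the problem.

\begin{theorem}\label{thm:forall}
Fix any matrix $\Phi\in\R^{Q\times d}$ and any server.
\begin{enumerate}[label=(\alph*),itemsep=2pt,topsep=2pt]
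\item If $Q<(1-\tau^2)d$, then some $f\in\F_{K,\tau}$ is solved with probability at most $1/2$.
\item Let $G,\epsilon>0$ and $QT\le dG^2/(16\epsilon^2)$. There are a function $f(x)=\frac12(x_j\pm2\epsilon)^2$ and an oracle satisfying Assumption~\ref{as:var} such that, even with a noiseless channel, $\|\nabla f(\hat x(T))\|_2>\epsilon$ with probability at least $1/4$.
\end{enumerate}
\end{theorem}

For the functions in part (b), Corollary~\ref{cor:heavy} with $x_0=0$ reaches accuracy $\epsilon$ using $T=O(1+G^2/\epsilon^2)$ rounds and $Q=O(\log d\,\log^2T)$ rows. So even for $1$-sparse gradients, one random draw reduces the total upload from linear to logarithmic in $d$. Theorems~\ref{thm:threshold} and~\ref{thm:forall} are proved in Appendix~\ref{app:limits}.

\section{Conclusion}

A random sensing matrix keeps its for-each guarantee throughout a nonconvex optimization run, provided that the server removes the history from its iterates. The number of rows then grows only as $\log^2T$, and the devices do nothing but multiply by $\Phi$.

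Some questions remain. Our efficient server uses a factor $\tau^{-4}$ where exhaustive search needs only $\tau^{-2}$, and we do not know whether this gap, or the dependence on $\log T$, is necessary at the rate $r_T$. The results concern a new server update and do not settle the behavior of the error feedback rule in~\cite{tang}. We have not optimized constants or tested the method numerically.

\appendix

\section{Auxiliary Results}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
The algorithm is well defined. The list $R_{j,i}$ is built in round $(2i+2)N_{j-1}+1$, and the two lists it uses are complete by round $(2i+1)N_{j-1}+1$.

(i) Put $b_j=c_j+\cdots+c_{J-1}$ and $b_J=0$. We claim that, at the end of every round,
\begin{equation}\label{eq:inv}
\|b_j\|_2^2\le\|b_{j+1}\|_2^2+1/k,\qquad1\le j\le J-1 .
\end{equation}
This holds initially. During a merge at level $j$, the vector $b_j$ starts at $b_{j+1}$ and receives $k$ increments. Each has norm at most $1/k$ and a nonpositive inner product with the current $b_j$, so it raises $\|b_j\|_2^2$ by at most $1/k^2$. Thus \eqref{eq:inv} holds after the merge. It can be disturbed only by a merge at a level $j'>j$. In that round $t-1$ is a multiple of $N_{j'}$ and is at least $2N_{j'}$. Hence it is also a multiple of $N_j$ and at least $2N_j$, so level $j$ merges later in the same round and \eqref{eq:inv} is restored. Summing over $j$ gives $\|c(t)\|_2^2\le J/k\le\delta^2$.

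(ii) Let $M_{j,i}$ be $2^j$ times the sum of the entries of $R_{j,i}$. For $j\ge1$, let $c_{j,i}$ be the value of $c_j$ just after $R_{j,i}$ is built. Since $2^ju-2^{j-1}(u+u')=N_j(u-u')/(2k)$,
\begin{equation}\label{eq:merge}
N_jc_{j,i}=M_{j,i}-M_{j-1,2i-1}-M_{j-1,2i}.
\end{equation}
The register $c_j$ equals $c_{j,i}$ in rounds $(i+1)N_j+1,\ldots,(i+2)N_j$. Define
\[
\theta_{0,i}(t)=\mathbf 1\{t\ge ik\},\qquad
\theta_{j,i}(t)=\min\big\{1,\max\{0,\,t/N_j-i-1\}\big\}\quad(j\ge1).
\]
For $j\ge1$, the total contribution of $c_{j,i}$ to the first $t$ corrections is $\theta_{j,i}(t)N_jc_{j,i}$. Also $\theta_{J,i}(t)=0$, because $N_J\ge T$. Substituting \eqref{eq:merge} and collecting the coefficient of each $M_{j,i}$, we obtain
\[
\sum_{s=1}^t(a(s)+c(s))=\sum_{k\lfloor t/k\rfloor<s\le t}a(s)
+\sum_{j=0}^{J-1}\sum_{i\ge1}\big(\theta_{j,i}(t)-\theta_{j+1,\lceil i/2\rceil}(t)\big)M_{j,i},
\]
where lists that are not yet complete have coefficient zero. If $t<iN_j$, both values of $\theta$ in the bracket are $0$. If $t\ge(i+5)N_j$, both are $1$, since $(i+5)/2\ge\lceil i/2\rceil+2$. A nonzero coefficient therefore requires $i\le t/N_j<i+5$, which leaves at most five lists per level. In total, at most $k+5kJ\le6kJ$ atoms appear, with coefficients that do not depend on the input sequence.

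Finally, let $\X$ consist of the points $x_0-\eta\sum_r\lambda_{t,r}u_r$ with $0\le t<T$ and $u_r\in\D$.
\end{proof}

Since $\X$ is fixed before $\Phi$ is drawn, a union bound now applies.

\begin{lemma}\label{lem:good}
Under the hypotheses of Theorem~\ref{thm:main}, with probability at least $1-\beta$ the following hold for all $x\in\X$ and $a\in\D$:
\begin{align}
\|(\Phi^\top\Phi-I)\nabla f(x)\|_\D&\le\delta\|\nabla f(x)\|_2,\label{eq:g1}\\
\|\Phi a\|_2^2&\le2,\label{eq:g2}\\
\E\big[\|\Phi(\mathsf g(x)-\nabla f(x))\|_2^2\,\big|\,\Phi\big]&\le2G^2.\label{eq:g3}
\end{align}
\end{lemma}

\begin{proof}
Put $\psi(v)=\|\Phi v\|_2^2-\|v\|_2^2$. For fixed $v$ we have $\|\psi(v)\|_{L^p}\le(\delta/e)\|v\|_2^2$, where the $L^p$ norm is taken over $\Phi$. By Markov's inequality, a random variable with $L^p$ norm at most $B/e$ exceeds $B$ with probability at most $e^{-p}$.

For a unit vector $u$ and $a\in\D$,
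\[
\langle a,(\Phi^\top\Phi-I)u\rangle=\tfrac14\big(\psi(a+u)-\psi(a-u)\big).
\]
This has $L^p$ norm at most $\delta/e$, because $\|a+u\|_2^2+\|a-u\|_2^2\le4$. Taking $u$ parallel to $\nabla f(x)$ shows that \eqref{eq:g1} fails for some $x\in\X$ with probability at most $|\X||\D|e^{-p}$. Applying the same bound to $\psi(a)$ shows that \eqref{eq:g2} fails for some $a$ with probability at most $|\D|e^{-p}$.

Now fix $x$ and put $\xi=\mathsf g(x)-\nabla f(x)$, which is independent of $\Phi$. Minkowski's integral inequality gives $\|\E_\xi\psi(\xi)\|_{L^p}\le(\delta/e)G^2$. So \eqref{eq:g3} fails for some $x\in\X$ with probability at most $|\X|e^{-p}$. The three failure probabilities sum to at most $3T|\D|^{6kJ+1}e^{-p}$, which is at most $\beta$ by \eqref{eq:p}.
\end{proof}

The last lemma is used only for Theorem~\ref{thm:threshold}. It follows from the familiar optimality conditions for an $\ell_1$ penalty.

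\begin{lemma}\label{lem:sparse}
Every $f\in\F_{K,\tau}$ has a global minimizer with at most $\lfloor K/\tau^2\rfloor$ nonzero entries.
\end{lemma}

\begin{proof}
Let $x^\ast$ minimize $f$. For $\lambda>0$, let $x_\lambda$ minimize the coercive function $f+\lambda\|\cdot\|_1$. All entries of $\nabla f(x_\lambda)$ have magnitude at most $\lambda$, with equality on the support of $x_\lambda$. Therefore
\[
\tau^2\lambda^2\|x_\lambda\|_0\le\tau^2\|\nabla f(x_\lambda)\|_2^2\le\|\nabla f(x_\lambda)^{[K]}\|_2^2\le K\lambda^2 .
\]
Comparison with $x^\ast$ gives $\|x_\lambda\|_1\le\|x^\ast\|_1$ and $f(x_\lambda)\le f(x^\ast)+\lambda\|x^\ast\|_1$. Any limit point of $x_\lambda$ as $\lambda\to0$ has the required properties.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix a matrix $\Phi$ satisfying \eqref{eq:g1}--\eqref{eq:g3}. All expectations below are conditional on it. Write $\nabla_t=\nabla f(x(t))$. By Lemma~\ref{lem:thin}, we always have $x(t)\in\X$ and $\|x(t+1)-x(t)\|_2\le2\eta$ for $t\le T$.

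\vspace{5pt}
\noindent\textbf{Estimation error:} Put $\omega_{t,s}=\alpha(1-\alpha)^{t-s}$. Then $z(t)=\Phi\mu(t)+\zeta(t)$, where
\[
\mu(t)=\sum_{s=1}^t\omega_{t,s}\nabla_s,\qquad
\zeta(t)=\sum_{s=1}^t\omega_{t,s}\big(\Phi(g(s)-\nabla_s)+w(s)\big).
\]
Define $\varepsilon(t)=\|\Phi^\top z(t)-\nabla_t\|_\D$. The triangle inequality, \eqref{eq:g1} and \eqref{eq:g2} give
\begin{equation}\label{eq:err}
\varepsilon(t)\le\delta\sum_{s=1}^t\omega_{t,s}\|\nabla_s\|_2+\|\mu(t)-\nabla_t\|_2+\sqrt2\,\|\zeta(t)\|_2 .
\end{equation}

For the second term, we have $\mu(1)-\nabla_1=-(1-\alpha)\nabla_1$ and, for $t\ge2$,
\[
\mu(t)-\nabla_t=(1-\alpha)\big(\mu(t-1)-\nabla_{t-1}\big)+(1-\alpha)(\nabla_{t-1}-\nabla_t).
\]
Since $\|\nabla_{t-1}-\nabla_t\|_2\le2L\eta$, it follows that
\[
\|\mu(t)-\nabla_t\|_2\le(1-\alpha)^t\|\nabla_1\|_2+2L\eta(1-\alpha)/\alpha .
\]

For the third term, the vectors $\Phi(g(s)-\nabla_s)+w(s)$ are martingale differences. Because $x(s)\in\X$, inequality \eqref{eq:g3} and Assumption~\ref{as:channel} bound their second moments by $2G^2+\sigma^2\le2\nu^2$. Moreover $\sum_s\omega_{t,s}^2\le\alpha$. Hence $\E\|\zeta(t)\|_2\le\sqrt{2\alpha}\,\nu$.

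Now average \eqref{eq:err} over $t$ and use $\sum_{t\ge s}\omega_{t,s}\le1$. With
\[
A=\frac1T\sum_{t=1}^T\E\|\nabla_t\|_2,\qquad
B=\frac{\|\nabla_1\|_2}T\sum_{t=1}^T(1-\alpha)^t,
\]
we obtain
\begin{equation}\label{eq:avgerr}
\frac1T\sum_{t=1}^T\E\,\varepsilon(t)\le\delta A+B+\frac{2L\eta(1-\alpha)}\alpha+2\sqrt\alpha\,\nu .
\end{equation}

\vspace{5pt}
\noindent\textbf{Descent:} Since $a(t)\in\D$ and $q$ is a selector,
\[
\langle\nabla_t,a(t)\rangle\ge\langle\Phi^\top z(t),a(t)\rangle-\varepsilon(t)
\ge\tfrac12\|\Phi^\top z(t)\|_\D-\varepsilon(t)
\ge\tfrac12\|\nabla_t\|_\D-\tfrac32\varepsilon(t).
\]
Smoothness and $\|c(t)\|_2\le\delta$ give
\[
f(x(t+1))\le f(x(t))-\eta\langle\nabla_t,a(t)\rangle+\eta\delta\|\nabla_t\|_2+2L\eta^2 .
\]
Combining the last two displays,
\[
\|\nabla_t\|_\D\le\frac2\eta\big(f(x(t))-f(x(t+1))\big)+3\varepsilon(t)+2\delta\|\nabla_t\|_2+4L\eta .
\]
We average over $t$, take expectations and insert \eqref{eq:avgerr}. As $4+6(1-\alpha)/\alpha\le6/\alpha$,
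\begin{equation}\label{eq:pre}
\frac1T\sum_{t=1}^T\E\|\nabla_t\|_\D\le5\delta A+\frac{2\Delta}{\eta T}+\frac{6L\eta}\alpha+6\sqrt\alpha\,\nu+3B .
\end{equation}

\vspace{5pt}
\noindent\textbf{Choice of parameters:} Let $\rho=(L\Delta\nu^2/T)^{1/4}$. The definition of $\alpha$ gives $\sqrt\alpha\,\nu\le\rho$ and $(1-\alpha)/\alpha\le\nu\sqrt{T/(L\Delta)}$. By the definition of $\eta$,
\[
\frac{2\Delta}{\eta T}+\frac{6L\eta}\alpha=8\sqrt{\frac{L\Delta}{\alpha T}}\le8\sqrt{\frac{L\Delta}T}+8\rho .
\]
Assumption~\ref{as:smooth} implies $\|\nabla_1\|_2\le\sqrt{2L\Delta}$. Also $\sum_{t=1}^T(1-\alpha)^t\le\min\{T,(1-\alpha)/\alpha\}$. Bounding a minimum by a geometric mean, we get
\[
B\le\sqrt2\min\big\{\sqrt{L\Delta},\ \nu/\sqrt T\big\}\le\sqrt2\,\rho .
\]
Since $8+6+3\sqrt2<19$, inequality \eqref{eq:pre} yields \eqref{eq:main}.\qed

\begin{proof}[Proof of Corollary~\ref{cor:heavy}]
The number of rows follows from \eqref{eq:count}. By \eqref{eq:topk}, the left side of \eqref{eq:main} is at least $(\tau A-\epsilon_0)/2$. The right side equals $\tau A/4+r_T$. Since $\X$ is finite, so is $A$, and rearranging gives the claim.
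\end{proof}

\section{Proofs of Theorems~\ref{thm:threshold} and~\ref{thm:forall}}\label{app:limits}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
(a) Fix $f\in\F_{K,\tau}$. For integers $N\ge1$, put $S_N=\{x:\|x\|_0\le m,\ \|x\|_2\le N\}$. We first show, by a dimension count of the kind used in~\cite{syc}, that almost surely
\begin{equation}\label{eq:nozero}
\|x\|_0\le m\ \text{ and }\ \Phi\nabla f(x)=0\quad\Longrightarrow\quad\nabla f(x)=0 .
\end{equation}
In this paragraph, constants may depend on $N,d,Q$. For $0<h<1$, the set $C_N=\{x\in S_N:\|\nabla f(x)\|_2\ge1/N\}$ contains an $h$-net of itself with $O(h^{-m})$ points. Suppose that $\|\Phi\|_{\mathrm{op}}\le N$ and that $\Phi\nabla f$ vanishes somewhere on $C_N$. Then some net point $x'$ has $\|\Phi\nabla f(x')\|_2\le Nh$. For fixed $x'\in C_N$, the vector $\Phi\nabla f(x')$ is Gaussian in $\R^Q$ with covariance at least $I/(QN^2)$, so this inequality has probability $O(h^Q)$. The supposed event thus has probability $O(h^{Q-m})$ for every $h$, hence probability zero. A union over $N$ proves \eqref{eq:nozero}.

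The server works in stages $s=1,2,\ldots$. In stage $s$, for each $N\le s$, it queries all points of a finite $(1/s)$-net contained in $S_N$. It finds the least $N$ whose net has a point with $\|\Phi\nabla f(x)\|_2\le\|\Phi\|_{\mathrm{op}}/s$, and reports that point until the next stage ends. If there is no such $N$, it reports $0$.

By Lemma~\ref{lem:sparse}, there is a least $N^\ast$ for which $\Phi\nabla f$ has a zero in $S_{N^\ast}$. The index $N^\ast$ passes the test in every stage $s\ge N^\ast$. For $N<N^\ast$, the function $\|\Phi\nabla f\|_2$ has a positive minimum on the compact set $S_N$, so $N$ fails the test for large $s$. Hence the reported points eventually lie in $S_{N^\ast}$, and each of their limit points is a zero of $\Phi\nabla f$. By \eqref{eq:nozero} and compactness, $\nabla f(\hat x(t))\to0$.

(b) Let $f_\theta(x)=\frac12\sum_{j=1}^m(x_j-\theta_j)^2$ with $\theta\sim\mathcal N(0,I_m)$. Its gradients are supported on $m$ coordinates and $K/m\ge\tau^2$, so $f_\theta\in\F_{K,\tau}$. Let $\Phi_m$ consist of the first $m$ columns of $\Phi$. The entire run is determined by $\Phi$, $\Phi_m\theta$ and the server's randomness. Given these, the projection of $\theta$ onto $\ker\Phi_m$ is still standard Gaussian, and this kernel has dimension at least $m-Q\ge1$. Solving $f_\theta$ means that the first $m$ coordinates of $\hat x(t)$ converge to $\theta$, which therefore has probability zero. The same conditioning gives $\E\|\nabla f_\theta(\hat x(t))\|_2^2\ge m-Q$, while $\E\|\nabla f_\theta(0)\|_2^2=m$.
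\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forall}]
Let $P$ be the orthogonal projection onto the row space of $\Phi$, so that $\Phi P=\Phi$. Since $\operatorname{tr}P\le Q$, some standard basis vector satisfies $\|Pe_j\|_2^2\le Q/d$.

(a) We use the kernel vector from the lower bound of~\cite{cdd}. Put $v=e_j-Pe_j$. Then $\Phi v=0$ and $v_j=\|v\|_2^2\ge1-Q/d>\tau^2$. So the unit vector $u=v/\|v\|_2$ has $u_j>\tau$. Both functions $f_\pm(x)=\frac12(\langle u,x\rangle\pm1)^2$ belong to $\F_{K,\tau}$ and satisfy $\Phi\nabla f_\pm\equiv0$, so the server's reports have the same law for both. But $\|\nabla f_+(x)-\nabla f_-(x)\|_2=2$ for every $x$, and no sequence of reports solves both.

(b) Let $f_\pm(x)=\frac12(x_j\pm2\epsilon)^2$ and $\gamma^2=G^2d/Q$. Define
\[
\mathsf g(x)=\nabla f_\pm(x)+\gamma Z\,Pe_j,\qquad Z\sim\mathcal N(0,1).
\]
This oracle is unbiased and has variance at most $G^2$. The server observes $(x_j\pm2\epsilon+\gamma Z)\Phi e_j$. Its run can therefore be simulated from $T$ independent samples of $\mathcal N(\pm2\epsilon,\gamma^2)$. The Kullback--Leibler divergence between the two sample laws is $8T\epsilon^2/\gamma^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The success events $|\hat x_j(T)+2\epsilon|\le\epsilon$ and $|\hat x_j(T)-2\epsilon|\le\epsilon$ are disjoint, so the two success probabilities sum to at most $3/2$. One of them is at most $3/4$.
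\end{proof}

\end{document}
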